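# Sharp Bounds for Treatment Effects When Optimizing Units Anticipate an Incentive

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing bounds for treatment effects under anticipation start from a limit on anticipatory effects that the researcher supplies. I derive the limit from behavior. The policy subsidizes or taxes the measured outcome. Units hold correct beliefs and solve time-invariant linear-quadratic problems with a common, known discount factor $\beta$. Their technologies, and their information about whether and when they will be treated, are otherwise arbitrary and unobserved. I show that a bounded, nonzero table of cohort-by-period treatment effects can arise in such a population if and only if one Toeplitz matrix built from the table is positive definite. Under parallel trends, this yields the sharp identified set for a present-value weighted average effect, and every testable implication of the model. No period needs to be free of anticipation. For a permanent policy, the average effect lies between $1-\sqrt\beta$ and $1+\sqrt\beta$ times the corresponding difference-in-differences estimand. Unless all effects are zero, no other weighting of the cohorts can be bounded. For a common treatment date, I also characterize the attainable effects without the linear-quadratic restriction.

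## 1 Introduction

This paper asks which event-study patterns anticipation can produce, and uses the answer to bound treatment effects in a difference-in-differences (DID) model. When units react to a policy before it starts, DID recovers only the gap between the treatment effect and the anticipatory effect. Gong (2021) obtains bounds by assuming that at most a share $\pi$ of treated units anticipate, and that their anticipatory effect is no larger in magnitude than the treatment effect. The motivation is that a sensible agent would not overreact to a policy that has yet to arrive. That argument leaves open whether optimization implies such a limit, what the right constant is, and what else optimization implies.

Consider an employment subsidy. Firms with high training costs hire early, while others leave vacancies open until the subsidy begins. Firms hear about the policy at different times, possibly before the sample starts, and many are unsure of the date. The researcher observes neither their costs nor their information. It may seem that such a population could produce any pre-trend.

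It cannot, because every firm could have carried out its chosen plan $k$ periods later. The delayed plan requires no extra information. In a time-invariant environment it costs $\beta^k$ times as much, where $\beta$ is the discount factor. The subsidy it would have earned is the treatment effect averaged over a window moved $k$ periods earlier, which is an event-study quantity. Optimality therefore restricts the event study, whatever the firms knew.

My main result is that these restrictions are the only ones. Suppose the policy puts a price on the measured outcome, and units with correct beliefs solve time-invariant linear-quadratic problems with a common, known $\beta$. Theorem 1 shows that a bounded, nonzero table of cohort-by-period effects is attainable exactly when its suitably rescaled backdated averages form a positive definite Toeplitz matrix. With parallel trends and an unexposed comparison group, this has three consequences.

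1. The sharp identified set for a present-value weighted average effect on the treated is an explicit bounded interval. It is empty exactly when no such population can explain the observed pre-trend.
2. For a one-period policy, Gong's bounds hold with $\sqrt\beta$ in place of $\pi$, even if everyone anticipates. For a permanent policy, the effect is at most $1+\sqrt\beta$ times the DID estimand, so anticipation hides no more than half of it.
3. Under staggered and uncertain timing, every other weighting of the cohorts has the whole real line as its identified set, unless all effects are zero.

For a common treatment date, I also give an exact characterization that allows fixed costs, irreversibility and other nonlinearities. DID then bounds the resource cost of the response, and a dose-response condition restores an upper bound on the effect.

The closest work, besides Gong (2021), is by Ban, Kédagni, Chen and Denteh (2026) and Fenaroli (2026). Ban et al. assume that the anticipatory effect at lead $k$ is at most $c^k$ times the treatment effect in magnitude, for a known $c$. Fenaroli derives sharp bounds under joint limits on anticipation and trend violations, treating the limits as sensitivity parameters. In my model with a one-period policy, the assumption of Ban et al. becomes a theorem with best constant $c=\sqrt\beta$. Further restrictions across leads can shrink their interval to an arbitrarily short one, or reject the model. These papers allow any outcome, whereas I need the outcome to be the quantity that the policy prices. Other approaches use a parametric model of expectations (Malani and Reif, 2015), a known anticipation horizon (Callaway and Sant'Anna, 2021), or a misclassification framework (Augustin, Gutknecht and Liu, 2025).

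The argument draws on several older ideas. West (1986) and Kollintzas (1987) test linear-quadratic models through inequalities implied by optimality, and Holmes (2011) obtains moment inequalities by re-timing an observed plan. Bergemann and Morris (2013) and de Oliveira and Lamba (2025) characterize behavior across all information structures for given payoffs. Delay is an example of the latter's adapted deviation rules. Constructing an objective from observed behavior follows Afriat (1967) and Kalman (1964), and my first-order condition is a Wiener–Hopf equation. Related economic questions are studied by Dekel, Quah and Sinander (2025), who compare short-run and long-run responses under adjustment costs, and by Hennessy and Strebulaev (2020), who show how expectations separate measured responses from causal effects. To my knowledge, the characterization of event studies with both payoffs and information unknown is new.

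Section 2 describes the model and Section 3 states the main results. Sections 4 and 5 cover inference and a numerical example. Section 6 discusses nonlinear responses and the scope of the assumptions, and Section 7 concludes. All proofs are in the appendix.

## 2 Setup and Assumptions

### 2.1 The Difference-in-Differences Model

Periods are integers. Each unit in an *exposed population* has a treatment date $E\in\mathcal E\cup\{\infty\}$, where $\mathcal E$ is finite and $p_e=\mathbb P[E=e]>0$ for $e\in\mathcal E$. The policy lasts $H\in\{1,2,\dots,\infty\}$ periods, so treatment status is
$$D_t=\mathbb I(E\le t<E+H).$$
The observed outcome is $Y_t=Y_t(0)+y_t$, where $Y_t(0)$ is the outcome with neither the policy nor any news of it. A separate *comparison group* is unexposed and has $y_t=0$.

Let $e_1=\min\mathcal E$. The panel starts at $t_0=e_1-K$ with $K\ge1$ and covers all treated periods. When $H=\infty$ this requires an extrapolation, such as the usual assumption that effects are constant from the last observed period on. The *table of effects* is
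$$\theta_{e,t}=\mathbb E[y_t\mid E=e],\qquad e\in\mathcal E,\quad t\ge t_0 .$$
Its entries with $t<e$ are anticipatory effects.

**Assumption 2.1 (Parallel Trends).** For every $t$ in the panel, the mean of $Y_t(0)-Y_{t_0}(0)$ is the same in each cohort $e\in\mathcal E$ and in the comparison group.

Nothing else is assumed about $Y_t(0)$. The DID coefficients
$$\Delta_{e,t}=\mathbb E[Y_t-Y_{t_0}\mid E=e]-\mathbb E[Y_t-Y_{t_0}\mid\text{comparison}]$$
then equal $\theta_{e,t}-\theta_{e,t_0}$. Each row of the table is identified up to an additive constant.

### 2.2 Introducing Optimizing Behavior

Each exposed unit has an unobserved *type*, and the distribution of types is unrestricted. A type specifies:

- a finite date $s$ from which the unit may react, which can precede the sample;
- a probability space carrying $E$, with a filtration that describes what the unit knows at each date;
- a set $\mathcal X$ of feasible plans, and two functions $\varphi$ and $\psi$.

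A plan $x=(x_t)$ is an adapted process that equals the status quo action $0$ before $s$. Units know their type and use the true probabilities given that type. They may be uncertain about $E$, and they may receive false alarms. Let $L$ denote delay, so that $(Lx)_t=x_{t-1}$.

**Assumption 2.2 (Optimization).** There is a known $\beta\in(0,1)$ such that the following hold for every type.

(i) The set $\mathcal X$ contains the zero plan, and $Lx\in\mathcal X$ whenever $x\in\mathcal X$.

(ii) A plan has effect $y_t(x)=\varphi(x_t,x_{t-1},\dots)$ and net private cost $c_t(x)=\psi(x_t,x_{t-1},\dots)$. Both functions vanish at the status quo, and $\mathbb E\sum_t\beta^t(|y_t(x)|+|c_t(x)|)<\infty$.

(iii) The unit chooses a plan that maximizes $B(x)-C(x)$, where
$$B(x)=\mathbb E\sum_t\beta^tD_t\,y_t(x),\qquad C(x)=\mathbb E\sum_t\beta^tc_t(x)\ge0 .$$

The chosen plans and their payoffs are measurable in the type, and $\mathbb E\sum_t\beta^t|y_t|<\infty$ in the population.

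Part (iii) says that the policy pays for the outcome, and that the status quo is optimal without the policy. A subsidy rate that differs across units can be absorbed into $\psi$. A tax is covered by changing the sign of the outcome. Part (ii) says that the technology of responding does not depend on calendar time.

**Assumption 2.3 (Linear Response).** For every type, $\mathcal X$ is a vector space, $\varphi$ is linear, $\psi$ is a quadratic form, and $C(x)>0$ unless $x=0$ almost surely.

**Example 1.** Take a strictly concave linear-quadratic problem with constant quadratic coefficients, and measure actions as deviations from the optimum without the policy. Terms linear in $x$ drop out, including additive trends and shocks. Any number of stocks and lags is allowed. The case $y_t=x_t$, $c_t=x_t^2+\gamma(x_t-x_{t-1})^2$ produces early adjustment. The case $y_t=x_t-(1-\delta)x_{t-1}$, $c_t=x_t^2$ describes purchases of a durable good, which dip before a subsidy.

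**Example 2.** Take a Markov decision problem with bounded payoffs and outcomes in its steady state, and let the treatment date and news about it be independent of the unit's own shocks. Let $x_t$ be the decision rule used at $t$. Let $y_t$ and $c_t$ be the resulting gain in outcome and loss in payoff, averaged over those shocks. This satisfies Assumption 2.2, though generally not Assumption 2.3.

## 3 Upper and Lower Bounds for Treatment Effects

### 3.1 Main Results

Define weights over treated periods and over cohorts by
$$w_j=\frac{\beta^j}{\sum_{i=0}^{H-1}\beta^i},\qquad \omega_e=\frac{p_e\beta^e}{\sum_{e'\in\mathcal E}p_{e'}\beta^{e'}} .$$
The effect on cohort $e$ is $\mu_e=\sum_{j=0}^{H-1}w_j\theta_{e,e+j}$, and the parameter of interest is $\mu=\sum_e\omega_e\mu_e$. This is the average effect over treated unit-periods, each counted at its present value. It is the average needed to compute the discounted fiscal cost of the response.

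Moving every treatment window $k$ periods earlier gives the *backdated average*
$$V_k=\sum_{e\in\mathcal E}\omega_e\sum_{j=0}^{H-1}w_j\,\theta_{e,e+j-k},\qquad k=0,\dots,K .$$
Thus $V_0=\mu$. The differences $m_k=V_0-V_k$ do not change when a constant is added to a row. They are DID estimands, computed by putting $\Delta$ in place of $\theta$. For $v=(v_0,\dots,v_n)$, define the Toeplitz matrix
$$T(v)=\Big[\beta^{-|j-k|/2}\,v_{|j-k|}\Big]_{j,k=0}^{n}.$$

**Theorem 1.** *Fix $\beta$, $H$, $K$ and the cohort probabilities. A bounded table $\theta$ is generated by some population satisfying Assumptions 2.2 and 2.3 if and only if*
$$\theta=0\qquad\text{or}\qquad T(V_0,\dots,V_K)\ \text{is positive definite.}$$
*When the condition holds, finitely many types suffice, and each can be taken to know its treatment date by period $e_1$.*

For necessity, the cost function defines an inner product in which $\beta^{-1/2}L$ is an isometry. The first-order condition makes $T(V)$ proportional to the average Gram matrix of the chosen plan and its rescaled delays. Sufficiency is the harder direction, since a condition on $K+1$ numbers must deliver every entry of the table. I use units that are unsure between two dates to move effects from one cohort to another, and units that know their date to fit the remainder.

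**Theorem 2.** *Suppose $\Delta$ is bounded and not identically zero, and let*
$$\mathcal I=\{z\in\mathbb R:\ T(z,\,z-m_1,\dots,z-m_K)\text{ is positive definite}\}.$$

*(a) The data are compatible with Assumptions 2.1–2.3 if and only if $\mathcal I$ is nonempty. In that case $\mathcal I$ is the sharp identified set for $\mu$.*

*(b) The set $\mathcal I$ is an open interval, and*
$$\mathcal I\subseteq\bigcap_{k=1}^K\left(\frac{m_k}{1+\beta^{k/2}},\ \frac{m_k}{1-\beta^{k/2}}\right),\tag{1}$$
*with equality when $K=1$.*

*(c) If $\mathcal I$ is nonempty and $(\gamma_e)$ is not proportional to $(\omega_e)$, the identified set for $\sum_e\gamma_e\mu_e$ is $\mathbb R$.*

If $\Delta$ is identically zero, the only admissible table is $\theta=0$.

With two or more cohorts, part (c) applies to each cohort's own effect and to the usual average weighted by cohort size. A unit that is unsure of its date optimizes on average across dates, and it takes that average in present value. If units are instead unsure only about *whether* they will be treated, Theorem 1 applies to each cohort separately.

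To connect these results with familiar quantities, let $\tau_k=\sum_e\omega_e\theta_{e,e-k}$ be the average anticipatory effect at lead $k$. Let $d=\mu-\tau_1$ be the DID estimand that uses the last untreated period as its baseline.

**Corollary 1.** *Let Assumptions 2.1–2.3 hold with $\theta$ bounded and nonzero.*

*(a) If $H=1$, then $|\tau_k|<\beta^{k/2}\mu$ for $k=1,\dots,K$.*

*(b) If $H=\infty$, then $(1-\sqrt\beta)\,d<\mu<(1+\sqrt\beta)\,d$. In particular, $\tau_1<\mu/2$.*

*(c) If $H=\infty$ and the pre-trend is flat, meaning $\tau_1=\dots=\tau_K$, then*
$$\mathcal I=\big((1-\beta^{K/2})\,d,\ (1+\beta^{K/2})\,d\big).$$

*The constants $\beta^{k/2}$ in (a) and $1\pm\sqrt\beta$ in (b) cannot be improved.*

In Gong's (2021) two-period model, $\tau_1$ is the share of anticipators times their anticipatory effect, and the two assumptions there give $|\tau_1|\le\pi|\mu|$. Part (a) supplies that inequality with $\pi=\sqrt\beta$. It also shows that the natural guess of a decay rate $\beta$ is too optimistic. Part (c) measures how much anticipation can remain hidden behind a perfectly flat pre-trend.

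### 3.2 Choice of $\beta$

The discount factor is the only behavioral input, and for firms it can be calibrated from the cost of capital. With a common treatment date, two conclusions survive when discount factors are unknown and differ across units.

**Proposition 1.** *Let $\mathcal E=\{0\}$, and let Assumptions 2.2 and 2.3 hold with a type-specific discount factor $\beta_i\in(0,1)$.*

*(a) If $H=1$ and every $\beta_i\le\beta<1$, Theorems 1 and 2 hold as stated.*

*(b) Let $H=\infty$. Suppose each type's mean effect on its treated units converges to a limit, which it never exceeds at any $t\ge0$. If $\mu_\infty$ is the average of these limits among the treated, then $\tau_1\le\mu_\infty/2$.*

In case (b), the long-run effect is at most twice the long-run DID contrast $\mu_\infty-\tau_1$, whatever the discount factors are.

## 4 Estimation and Inference

The set $\mathcal I$ depends on the data only through $m=(m_1,\dots,m_K)$. An estimator $\hat m$ is obtained by substituting sample DID coefficients and cohort shares. Inference can then proceed by the standard projection method. Let $\mathcal M_n$ be a Wald confidence ellipsoid for $m$, and define
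$$CS_n=\{z:\ T(z,\,z-m'_1,\dots,z-m'_K)\text{ is positive semidefinite for some }m'\in\mathcal M_n\}.$$
Whenever $\mathcal M_n$ contains $m$, the set $CS_n$ contains the whole identified set. It therefore inherits any uniform coverage guarantee of the ellipsoid. Rejecting the model when $CS_n$ is empty gives a test with the corresponding level. Both procedures may be conservative. Because the matrix is linear in $(z,m')$, the set $CS_n$ is an interval whose endpoints solve two semidefinite programs.

## 5 Numerical Illustration

Take a common date, $H=1$ and $K=2$. Then $m_k$ is the DID estimand whose baseline is $k$ periods before treatment. A symmetric Toeplitz matrix with first row $(r_0,r_1,r_2)$ is positive definite exactly when $r_0>0$, $r_0>r_2$ and $r_0(r_0+r_2)>2r_1^2$. Hence
$$\mathcal I=\Big\{z:\ 0<z<\frac{m_2}{1-\beta},\quad(1-\beta)z^2-(4m_1-m_2)z+2m_1^2<0\Big\}.$$
Table 1 compares $\mathcal I$ with the right side of (1). Apart from its endpoints, the latter is the interval of Ban et al. (2026) with $c=\sqrt\beta$.

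**Table 1: Bounds for $\mu$ when $\beta=0.92$ and $m_1=1$**

| $m_2$ | Lead-by-lead bounds (1) | Sharp set $\mathcal I$ |
|---|---|---|
| 1.00 | (0.52, 12.50) | (0.68, 12.50) |
| 3.00 | (1.56, 24.49) | (2.50, 10.00) |
| 3.18 | (1.66, 24.49) | (4.00, 6.25) |
| 3.50 | (1.82, 24.49) | empty |

The first row shows that two flat pre-periods say little about a one-period policy when units are patient. As $m_2$ rises to $3.2$, the sharp set shrinks to the point $5$, while the lead-by-lead bounds barely move. In the last row the outcome rises by $2.5$ in the period before treatment and by only $1$ at treatment. No population satisfying the assumptions produces that pattern.

## 6 Discussion

I first drop Assumption 2.3, which admits lumpy adjustment and the problems in Example 2. Let
$$Z=\Big(\sum_{e\in\mathcal E}p_e\beta^e\Big)\Big(\sum_{j=0}^{H-1}\beta^j\Big),$$
and let $\kappa$ be the population average of $C(x)$ at the chosen plans, divided by $Z$. This is the resource cost of the response per discounted treated period, in units of the outcome. Absent externalities and other distortions, it is the deadweight loss.

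**Theorem 3.** *Let $\mathcal E=\{0\}$.*

*(a) A bounded table $\theta$ and a cost $\kappa$ are generated by some population satisfying Assumption 2.2 if and only if*
$$0\le\kappa\le\mu\qquad\text{and}\qquad(1-\beta^k)\,\kappa\le m_k\quad\text{for }k=1,\dots,K .$$

*(b) Suppose, in addition to Assumption 2.2, that smaller incentives have at most proportional effects. That is, for each type with chosen plan $x$ and each $\alpha\in(0,1)$, some maximizer $x^\alpha$ of $\alpha B-C$ has $B(x^\alpha)\le\alpha B(x)$. Then*
$$\mu\le2\min_{1\le k\le K}\frac{m_k}{1-\beta^k}.$$

Under parallel trends and Assumption 2.2 alone, the only testable restriction is that every $m_k$ is nonnegative. The identified set for $\mu$ is then $[0,\infty)$, and that for $\kappa$ is $[0,\min_km_k/(1-\beta^k)]$. Some restriction beyond optimization is thus needed to bound the effect, but none is needed to bound its cost. For a permanent policy $m_1=(1-\beta)d$, so $\kappa\le d$, and part (b) gives $\mu\le2d$.

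Parallel trends can also be relaxed. Suppose the bias in $\Delta$ lies in a specified set of bounded tables, in the spirit of Rambachan and Roth (2023). Theorem 1 concerns only the causal table. The sharp set is therefore the union, over admissible biases, of the identified sets for the corrected coefficients.

The requirement that the policy prices the measured outcome cannot simply be removed. An outcome that does not enter the objective can depend on the plan through any lag structure, so optimization does not restrict it. The results suit employment under a wage subsidy, investment under a tax credit, or emissions under a fee. They do not cover the effect of a retirement incentive on test scores studied by Gong (2021). Finally, sharpness is relative to all technologies that the assumptions allow, including ones with long gestation lags. Knowledge of the technology can tighten the bounds.

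## 7 Conclusion

A unit that anticipates a policy always has the option of responding later. For time-invariant linear-quadratic responses to an incentive, with correct beliefs and a common discount factor, this option accounts for everything that optimization implies about an event study. The implication is a single positive definiteness condition. Under parallel trends it gives sharp bounds and a test of the anticipation explanation, and it shows which average of the cohort effects can be learned.

## A Appendix

Assumption 2.2 gives $y_t(Lx)=y_{t-1}(x)$ and $c_t(Lx)=c_{t-1}(x)$. Hence, for any plan $h$,
$$C(L^kh)=\beta^kC(h).\tag{A.1}$$
Let $x$ be each type's chosen plan, and let a bar denote the average over types. For $0\le k\le K$,
$$\overline{B(L^kx)}=\sum_{e\in\mathcal E}p_e\sum_{j=0}^{H-1}\beta^{e+j}\theta_{e,e+j-k}=ZV_k ,\tag{A.2}$$
with $Z>0$ as defined in Section 6.

### Proof of Theorem 1: Necessity

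Fix a type. By Assumption 2.3, $C(h)=\frac12\langle h,h\rangle$ for an inner product on $\mathcal X$, and $B$ is linear. Optimality of $x$ along the line $x+\epsilon h$ gives
$$B(h)=\langle x,h\rangle\quad\text{for all }h\in\mathcal X .$$
By (A.1) and polarization, $U=\beta^{-1/2}L$ preserves the inner product. So for $j\le k$,
$$\langle U^jx,U^kx\rangle=\langle x,U^{k-j}x\rangle=\beta^{-(k-j)/2}B(L^{k-j}x).\tag{A.3}$$
By (A.2), $Z\,T(V)$ is the average over types of the Gram matrix of $x,Ux,\dots,U^Kx$.

Suppose $x\ne0$, and let $t$ be the first date at which $\mathbb P[x_t\neq0]>0$. Take a nontrivial combination $\sum_k a_kL^kx$ whose first nonzero coefficient is $a_j$. Its value at date $t+j$ is $a_jx_t$, which is not almost surely zero. The delays of $x$ are therefore linearly independent, and their Gram matrix is positive definite.

If a positive mass of types has $x\neq0$, then $T(V)$ is positive definite. Otherwise $\theta=0$. ∎

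### Proof of Theorem 1: Sufficiency

The zero table is generated by *inert* types, which have $\mathcal X=\{0\}$. Assume from now on that $T(V)$ is positive definite. If $H<\infty$ and the panel is finite, extend each row to later dates by zeros. This does not affect $V$.

Let $\mathcal S$ be the Banach space of real sequences on $\mathbb Z$ with norm $\|y\|=\sum_t\beta^{t/2}|y_t|$. Let $(Fy)_t=y_{t+1}$, so that $\|\beta F\|=\sqrt\beta<1$. Define
$$W=\sum_{j=0}^{H-1}w_jF^j=w_0\,\big(I-(\beta F)^H\big)(I-\beta F)^{-1},$$
with $(\beta F)^\infty=0$. Both $W$ and $W^{-1}$ are bounded on $\mathcal S$ and are power series in $F$. In particular, the values of $Wy$ and $W^{-1}y$ on $t\ge t_0$ depend only on the values of $y$ on $t\ge t_0$.

Call a summable sequence $(r_k)_{k\ge0}$ *positive* if
$$f_r(\zeta)=r_0+2\sum_{k\ge1}r_k\cos k\zeta>0\quad\text{for all }\zeta .$$
Since $f_r$ is continuous and periodic, positive sequences form an open subset of $\ell^1$. For a nonzero vector $a\in\mathbb R_+^{\mathcal E}$ and $u\in\mathcal S$, put
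$$r_k(a,u)=\beta^{-k/2}\sum_{e\in\mathcal E}a_eu_{e-k},\qquad k\ge0 .$$
The map $u\mapsto r(a,u)$ is bounded from $\mathcal S$ to $\ell^1$.

**Lemma A.1.** *Suppose $y\in\mathcal S$ vanishes before some date $t_1$, and $r=r(a,Wy)$ is positive. Then there is a type satisfying Assumptions 2.2 and 2.3 that has $E\in\mathcal E$ with $\mathbb P[E=e]\propto a_e\beta^{-e}$, learns $E$ in period $e_1$, and has the nonrandom effect path $y$.*

**Proof.** Give $E$ the stated distribution, and put $G_k=\sum_t\beta^tD_ty_{t-k}$. After multiplying $a$ by a positive constant, we have $\mathbb E\,G_k=\beta^{k/2}r_k$ for all $k\ge0$.

Let $\bar e=\max\mathcal E+H$ if $H<\infty$, and $\bar e=\max\mathcal E$ otherwise. Then $D_t$ is nonrandom for $t\ge\bar e$. Choose $s<\min\{t_1,e_1\}$ so early that $t_1+e_1-s\ge\bar e$. Let the filtration be trivial before $e_1$ and equal to $\sigma(E)$ from $e_1$ on. Let $\mathcal X$ consist of the real adapted processes that vanish before $s$ and satisfy $\mathbb E\sum_t\beta^tx_t^2<\infty$. Define
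$$y_t(x)=\sum_{n\ge0}y_{s+n}\,x_{t-n},\qquad c_t(x)=\beta^{-s}x_t\Big(\frac{r_0}2x_t+\sum_{k\ge1}\beta^{-k/2}r_kx_{t-k}\Big).$$
These are time-invariant functions of current and past actions. The first is linear and the second is quadratic. Their discounted sums converge absolutely by the Cauchy–Schwarz inequality, because $y\in\mathcal S$ and $r\in\ell^1$.

Write $\tilde x_k=\beta^{k/2}x_{s+k}$. Then $C(x)=\frac12\langle x,x\rangle$, where
$$\langle x,h\rangle=\mathbb E\sum_{j,k\ge0}r_{|j-k|}\,\tilde x_j\tilde h_k .$$
Parseval's identity gives $\langle x,x\rangle\ge(\min f_r)\,\mathbb E\sum_k\tilde x_k^2$. So $C(x)>0$ for $x\ne0$.

Next, $y_t(x)=\sum_{k\ge0}x_{s+k}\,y_{t-k}$, which gives $B(x)=\sum_{k\ge0}\mathbb E[x_{s+k}G_k]$. If $s+k<e_1$, then $x_{s+k}$ is nonrandom. If $s+k\ge e_1$, then $y_{t-k}=0$ for all $t<\bar e$, so $G_k$ is nonrandom. In both cases the expectation factors, and
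$$B(x)=\sum_{k\ge0}r_k\,\mathbb E\,\tilde x_k=\langle x^*,x\rangle,\qquad\text{where }x^*_t=\mathbb I(t=s).$$
It follows that
$$B(x)-C(x)=\tfrac12\langle x^*,x^*\rangle-\tfrac12\langle x-x^*,x-x^*\rangle .$$
The unique optimum is $x^*$, and $y_t(x^*)=y_t$. ∎

Call an array $(\nu_{e,t})_{e\in\mathcal E,\,t\ge t_0}$ *attainable* if it is a finite sum of arrays $(a_ey_t)$, with each pair $(a,y)$ as in Lemma A.1.

It suffices to show that $\nu_{e,t}=\omega_e\theta_{e,t}$ is attainable. To see this, suppose it is a sum of $N$ such arrays. Give each of the corresponding types the population share $\sigma=\min_ep_e/N$. Fill the rest of the population with inert types, with dates chosen to make the cohort probabilities equal to $p_e$. The hypothesis of Lemma A.1 is preserved when $y$ is multiplied by a positive constant. We may therefore scale each type's path so that it contributes
$$\Big(\sum_{e'}p_{e'}\beta^{e'}\Big)\beta^{-e}a_ey_t$$
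to $\mathbb E[y_t\,\mathbb I(E=e)]$. These contributions sum to $p_e\theta_{e,t}$, as required.

**Lemma A.2.** *If $u\in\mathcal S$ and $r(a,u)$ is positive, then the array $\big(a_e(W^{-1}u)_t\big)$ is attainable.*

**Proof.** Let $y^{t_1}$ equal $W^{-1}u$ from date $t_1\le t_0$ on, and zero earlier. This truncation leaves the array unchanged. As $t_1\to-\infty$, we have $Wy^{t_1}\to u$ in $\mathcal S$, so $r(a,Wy^{t_1})\to r(a,u)$ in $\ell^1$. Hence $r(a,Wy^{t_1})$ is positive for sufficiently early $t_1$. ∎

For an array $\nu$ whose rows are restrictions of elements of $\mathcal S$, define the vector $R_e(\nu)$ by
$$R_e(\nu)_k=(W\nu_e)_{e-k},\qquad k=0,\dots,e-t_0 .$$
Write $\iota=(1,0,\dots,0)$ in any dimension, so that $T(\iota)=I$.

**Step 1: units that know their date.** *Suppose $\nu$ vanishes outside row $e$ and $T(R_e(\nu))$ is positive definite. Then $\nu$ is attainable.*

I use the following standard fact (Brockwell and Davis, 1991, Section 8.1). If $[r_{|j-k|}]_{j,k=0}^n$ is positive definite, then $r_0,\dots,r_n$ are the first autocovariances of a causal autoregression of order at most $n$. Its autocovariances are summable and its spectral density is strictly positive.

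Apply this with $n=e-t_0$ and $r_k=\beta^{-k/2}R_e(\nu)_k$ to obtain a positive sequence $r$. Set $u_t=(W\nu_e)_t$ for $t\ge t_0$, and $u_{e-k}=\beta^{k/2}r_k$ for $k>n$. Then $u\in\mathcal S$, and $W^{-1}u$ agrees with $\nu_e$ on $t\ge t_0$. With $a$ the unit vector at $e$, we have $r(a,u)=r$. Lemma A.2 applies.

**Step 2: units that are unsure between two dates.** *Fix a cohort $e\ne e_1$ and any $b\in\mathbb R^{e-t_0+1}$. For each $\epsilon>0$ there is an attainable array $\nu^\epsilon$, supported on rows $e_1$ and $e$, such that as $\epsilon\to0$,*
$$R_e(\nu^\epsilon)=b+O(\epsilon),\qquad R_{e_1}(\nu^\epsilon)_k+R_e(\nu^\epsilon)_k=O(\epsilon)\quad(0\le k\le K).$$

Let $g=e-e_1$. Take $\lambda\in(0,\beta^{g/2})$ and any real numbers $v_0,\dots,v_{g-1}$. Extend them by
$$v_{k+g}=-\lambda\big(v_k-\epsilon\,\mathbb I(k=0)\big),\qquad k\ge0 .$$
Set $u_{e-k}=v_k$ for $k\ge0$, and $u_t=0$ for $t>e$. Since $\lambda<\beta^{g/2}$, we have $u\in\mathcal S$. Let $a_e=1$ and $a_{e_1}=1/\lambda$, with all other entries zero. Then
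$$\sum_{e'}a_{e'}u_{e'-k}=v_k+v_{k+g}/\lambda=\epsilon\,\mathbb I(k=0).$$
So $r(a,u)=(\epsilon,0,0,\dots)$ is positive, and Lemma A.2 gives an attainable array. For this array, entry $k$ of $R_e$ is $v_k$, and the $k$th entries of $R_{e_1}$ and $R_e$ sum to $\epsilon\,\mathbb I(k=0)$.

At $\epsilon=0$ the recursion gives $v_{i+jg}=(-\lambda)^jv_i$ for $0\le i<g$. Fix $e-t_0+1$ distinct values of $\lambda$. Their Vandermonde matrix is invertible. So, separately for each $i$, initial values can be chosen such that the resulting sequences sum to $b$ on $k=0,\dots,e-t_0$. Keep these initial values and take $\epsilon>0$. Each $v_k$ changes by $O(\epsilon)$, and the sum of the corresponding arrays is the required $\nu^\epsilon$.

**Step 3: assembling the table.** Let $\nu_{e,t}=\omega_e\theta_{e,t}$, so that $\sum_eR_e(\nu)_k=V_k$ for $k\le K$. Choose $\eta>0$ so small that $T(V)-(|\mathcal E|-1)\eta I$ is positive definite. For each $e\ne e_1$, apply Step 2 with $b=R_e(\nu)-\eta\iota$. Let $\nu'$ be the sum of the resulting arrays, and let $\nu''=\nu-\nu'$. Then
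$$R_e(\nu'')=\eta\iota+O(\epsilon)\quad(e\ne e_1),\qquad R_{e_1}(\nu'')=V-(|\mathcal E|-1)\eta\iota+O(\epsilon).$$
For small $\epsilon$, every $T(R_e(\nu''))$ is positive definite. Step 1, applied row by row, shows that $\nu''$ is attainable. Hence so is $\nu=\nu'+\nu''$. ∎

### Proof of Theorem 2

(a) By Assumption 2.1, the table has the form $\theta_{e,t}=\Delta_{e,t}+q_e$ for some constants $q_e$. Every such table is bounded and nonzero. It has $V_k=z-m_k$, where $z$ is its value of $\mu$, and varying the constants produces every $z\in\mathbb R$. By Theorem 1, the table is generated by an admissible population exactly when $z\in\mathcal I$.

It remains to match the full distribution of the data. Given such a population, draw $(Y_t)$ from its observed distribution conditional on $E$, independently of the type. Define $Y_t(0)=Y_t-y_t$, and leave the comparison group unchanged. This reproduces the data. Assumption 2.1 holds because $\theta_{e,t}-\theta_{e,t_0}=\Delta_{e,t}$.

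(b) The matrix is affine in $z$, and the positive definite matrices form an open convex set. So $\mathcal I$ is an open interval. The principal submatrix on indices $\{0,k\}$ is positive definite exactly when $|z-m_k|<\beta^{k/2}z$. This is the $k$th interval in (1). For $K=1$ that submatrix is the whole matrix. The same inequality has no solution when $m_1=0$, which proves the remark about $\Delta=0$.

(c) Choose $(q_e)$ with $\sum_e\omega_eq_e=0$ and $\sum_e\gamma_eq_e\ne0$. Adding any multiple of these constants to the rows of an admissible table changes neither $\Delta$ nor $V$. The table stays admissible, while $\sum_e\gamma_e\mu_e$ takes every real value. ∎

### Proof of Corollary 1

Theorem 1 gives $|V_k|<\beta^{k/2}\mu$ for $1\le k\le K$. If $H=1$, then $V_k=\tau_k$, which proves (a). If $H=\infty$, then
$$V_k=\beta V_{k-1}+(1-\beta)\tau_k .$$
So $m_1=(1-\beta)d$, and (1) with $k=1$ gives the bounds in (b). They imply $d>0$ and $\mu<2d$, which is $\tau_1<\mu/2$.

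To see that the constants are best possible, fix $k$ and $a\in(-1,1)$. Put $r_{nk}=a^n$ for $n\ge0$, and $r_j=0$ otherwise. The Toeplitz matrices of this sequence are positive definite, being direct sums of first-order autoregressive correlation matrices. Every vector $V$ comes from some bounded table, because $\theta_{e_1,e_1-j}$ enters $V_j$ with a nonzero coefficient and does not enter $V_0,\dots,V_{j-1}$. Taking $V_j=\beta^{j/2}r_j$ in Theorem 1 gives $V_k/\mu=a\beta^{k/2}$. Now let $a\to\pm1$.

For (c), a flat pre-trend gives $m_k=(1-\beta^k)d$. Write $\rho=\sqrt\beta$. The Toeplitz matrix at $z$ has entries $d\rho^k+(z-d)\rho^{-k}$, so it is positive definite at $z=d$. At $z=(1\pm\rho^K)d$ its entries are $d(\rho^k\pm\rho^{K-k})$. Let $P(\xi)=\sum_{j\in\mathbb Z}\rho^{|j|}\xi^j$, which is positive on the unit circle. For $0\le k\le K$,
$$\frac1K\sum_{\xi^K=\pm1}P(\xi)\,\xi^{-k}=\sum_{n\in\mathbb Z}(\pm1)^n\rho^{|k+nK|}=\frac{\rho^k\pm\rho^{K-k}}{1\mp\rho^K}.$$
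The entries at both endpoints are thus Fourier coefficients of nonnegative measures, and both matrices are positive semidefinite. By convexity, the open interval between the endpoints lies in $\mathcal I$. The reverse inclusion is (1) with $k=K$. ∎

### Proof of Proposition 1

(a) With $\mathcal E=\{0\}$ and $H=1$, we have $B(L^kx)=\mathbb E[y_{-k}(x)\,\mathbb I(E=0)]$, which involves no discounting. So (A.2) still holds. For a type with $x\ne0$, equation (A.3) shows that $[\beta_i^{-|j-k|/2}B(L^{|j-k|}x)]$ is positive definite. Multiply it entrywise by $[(\beta_i/\beta)^{|j-k|/2}]$, which is positive semidefinite with unit diagonal. By the Schur product theorem, the result is positive definite. Averaging over types proves necessity in Theorem 1. Sufficiency follows by taking $\beta_i=\beta$, and Theorem 2 follows as before.

(b) Apply Theorem 1 to a single type that is treated with positive probability, using its own discount factor. The necessity part does not use boundedness. As in Corollary 1(b), the type's mean effect at $t=-1$ is at most half of a weighted average of its mean effects at $t\ge0$. That average is at most the type's limit. Averaging over the treated gives the claim. ∎

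### Proof of Theorem 3

(a) Comparing the chosen plan $x$ with the zero plan gives $0\le C(x)\le B(x)$. Comparing it with $L^kx$ and using (A.1) gives
$$(1-\beta^k)\,C(x)\le B(x)-B(L^kx).$$
Averaging over types and applying (A.2) proves necessity.

For sufficiency, let never-treated units be inert, and let all treated units have a single type that knows $E=0$. Put $s=-K-1$. Define $y_t=\theta_{0,t}$ for $t\ge-K$, $y_s=-\Lambda$, and $y_t=0$ for $t<s$. Extend the backdated averages to all $k\ge0$ by $V_k=(Wy)_{-k}$.

For large $\Lambda$, we have $V_k\le0$ for every $k>K$. If $H<\infty$, each of $V_{K+1},\dots,V_{K+H}$ puts positive weight on $-\Lambda$, and later terms vanish. If $H=\infty$, then $V_{K+1}$ puts positive weight on $-\Lambda$, and $V_k=\beta^{k-K-1}V_{K+1}$.

Let $x^*_t=\mathbb I(t=s)$ and $\mathcal X=\{0\}\cup\{L^kx^*:k\ge0\}$. Define
$$y_t(x)=\sum_{n\ge0}y_{s+n}x_{t-n},\qquad c_t(x)=\kappa\,\beta^{-s}x_t/w_0 .$$
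The plan $L^kx^*$ has payoff $(V_k-\beta^k\kappa)/w_0$. For $k\le K$, the assumed inequalities bound this by $(\mu-\kappa)/w_0$, which is the payoff of $x^*$. For $k>K$, and for the zero plan, the payoff is at most $0\le(\mu-\kappa)/w_0$. So $x^*$ is optimal, and it generates the table $\theta$ and the cost $\kappa$.

(b) Fix a type, set $x^1=x$, and let $J(\alpha)=\max_{h\in\mathcal X}\{\alpha B(h)-C(h)\}$. Then $J(0)=0$. Since $x^{i/n}$ is feasible when the incentive is $(i-1)/n$,
$$J(i/n)-J\big((i-1)/n\big)\le\frac{B(x^{i/n})}{n}\le\frac{i}{n^2}B(x).$$
Summing over $i=1,\dots,n$ and letting $n\to\infty$ gives $B(x)-C(x)=J(1)\le B(x)/2$. Averaging over types yields $\mu\le2\kappa$, and part (a) completes the proof. ∎
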